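\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof that Other-Play with Tie-Breaking\\
Is Optimal for Label-Free Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that are trained separately can fail to cooperate even when they are
trained by the same algorithm. The \emph{label-free coordination (LFC)
problem} asks which algorithm is best when the trainers share no names for
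states, actions, observations, or agents. Treutlein, Dennis, Oesterheld, and
Foerster proved that \emph{other-play with tie-breaking} solves this problem,
attains the optimal other-play value, and is both an optimal symmetric profile
and a Nash equilibrium of the LFC game. We give a short, self-contained proof
of their theorem in full generality. We represent policies by realization
plans, so that the expected return becomes a multilinear form, other-play
becomes an average over a finite group, and a learning algorithm becomes a
single invariant vector. Optimality can then be read off, and the equilibrium
property follows by taking one derivative.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, agents that train together
are free to adopt conventions that nobody else uses. Suppose that two agents
are rewarded for pulling the same one of two identical levers. Each training
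run settles on a lever, and agents taken from different runs agree only half
of the time.

\citet{hu2020} proposed \emph{zero-shot coordination} as a setting in which to
study this failure, and \emph{other-play} (OP) as a remedy. OP trains a policy
to do well when each agent's part of it is transformed by an independent
random symmetry. \citet{treutlein2021} made the setting precise as the
\emph{label-free coordination (LFC) game}. They found that OP can be
suboptimal there, because its objective can have incompatible maximizers.
Their main theorem says that a consistent choice among the maximizers repairs
this: OP with tie-breaking is optimal, and no trainer gains by abandoning it
(their Theorem~8, stated rigorously in their Appendix~F.2).

The original proof works with measures on the space of policies and draws on
their Appendices~C, D, and~F. It uses $d$-separation in a Bayesian network to
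turn a distribution over policies into a single policy, shows that this
operation commutes with isomorphisms, and verifies that a certain product
measure is invariant. The equilibrium claim comes from a binomial expansion of
product measures over an orbit of players.

Our goal is a proof that needs none of these steps. First, we change
coordinates from action probabilities to their products along trajectories
(Section~\ref{sec:plans}). Second, we check by a telescoping product that
randomizing over policies is ordinary averaging in these coordinates
(Section~\ref{sec:mixing}). The OP objective and the LFC payoff are then
values of the same polynomial (Section~\ref{sec:char}). Third, we deduce the
theorem, for any number of agents and with symmetries that may permute them
(Section~\ref{sec:tie}). No result from the literature is assumed. The same
coordinates reduce the suboptimality of plain OP to evaluating a quadratic,
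which we do in Appendix~\ref{app:lever}.

\section{Related work}

\paragraph{Game theory}
Our tools are classical. Realization plans come from the \emph{sequence form}
of extensive games \citep{romanovskii1962,koller1992,vonstengel1996}, which
\citet{aras2010} applied to planning in Dec-POMDPs. Lemma~\ref{lem:kuhn} is a
version of the theorem of \citet{kuhn1953}, and its rule for mixing behavior
strategies is also used in fictitious play \citep{heinrich2015}. Modeling the
lack of a common language by a symmetry constraint on strategies goes back to
\citet{crawford1990}.

\citet{emmons2022} showed that locally optimal symmetric profiles of
common-payoff normal-form games are Nash equilibria, and
\citet{treutlein2021} adapted the argument from an earlier version of that
paper. \citet{tewolde2025} connect such equilibria to gradient methods when
symmetries also permute actions. Our Corollary~\ref{cor:nash} rests on the
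same first-order idea. We express it as invariance of a derivative, as in the
principle of symmetric criticality \citep{palais1979}.

\paragraph{Coordination without joint training}
The closest work is \citet{treutlein2021}, and theirs is the only earlier
proof of the theorem that we know. The definitions and main statements below
are theirs. So are the connection to Kuhn's theorem and the strategy of
bounding a symmetric profile by an invariant policy. Our contribution is to
carry out this strategy in sequence form, where most of the work disappears.

Later research builds symmetry into the network \citep{muglich2022}, enlarges
the symmetry group \citep{muglich2025}, or obtains equivariant policies by
entropy regularization \citep{forkel2025}. The symmetrizers in the first two
of these papers average a policy's outputs at each history. That operation
differs from the averaging of realization plans used here.

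\section{Background}
\label{sec:background}

\paragraph{Dec-POMDPs}
A Dec-POMDP $D$ has agents $1,\dots,N$, a finite set of states, finite action
and observation sets $\mathcal A_i$ and $\mathcal O_i$ for each agent $i$, a
transition kernel $P(s'\mid s,a)$, an observation kernel $O(o\mid s',a)$, a
reward function $\mathcal R(s,a)$, an initial distribution $b_0$, and a
horizon $T$. Here $a$ and $o$ are joint actions and observations. At time
$t=0,\dots,T$, agent $i$ draws an action from a \emph{local policy}
$\pi_i(\cdot\mid\tau_t)$, where
$\tau_t=(a_{i,0},o_{i,1},\dots,a_{i,t-1},o_{i,t})$ is its action-observation
history. A \emph{policy} is a tuple $\pi=(\pi_1,\dots,\pi_N)$, and its
expected return is $J(\pi)=\E_\pi\sum_{t=0}^T\mathcal R(s_t,a_t)$. A
superscript indicates the Dec-POMDP where needed.

An \emph{isomorphism} $f\in\Iso(D,E)$ between Dec-POMDPs of equal horizon
consists of a bijection of agents, a bijection of states, and bijections
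$\mathcal A_i^D\to\mathcal A_{fi}^E$ and $\mathcal O_i^D\to\mathcal O_{fi}^E$,
which together preserve $P$, $O$, $\mathcal R$, and $b_0$. It acts on joint
actions by $(fa)_{fi}=fa_i$, likewise on joint observations, and entrywise on
sequences. The \emph{pushforward} of a policy is given by
$(f^*\pi)_{fi}(fa_i\mid f\tau)=\pi_i(a_i\mid\tau)$. Isomorphisms can be
composed and inverted, so $\Aut(D)=\Iso(D,D)$ is a finite group.

\paragraph{The LFC game and problem}
Fix $D$. Let $\cD$ be the finite set of Dec-POMDPs that are isomorphic to $D$
and whose state, action, and observation sets have the form $\{1,\dots,k\}$. A
\emph{learning algorithm} $\sigma$ assigns to each $E\in\cD$ a Borel
probability measure $\sigma(E)$ on the policies of $E$. A \emph{run} of
$\sigma$ draws $E\in\cD$ uniformly, then independently draws a uniform
$f\in\Iso(E,D)$ and a policy $\pi\sim\sigma(E)$, and outputs $f^*\pi$.

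In the \emph{LFC game}, each agent $i$ has a \emph{principal} who chooses an
algorithm $\sigma_i$. The common payoff is
\[
U(\sigma_1,\dots,\sigma_N)=\E\,J\big(\pi^{(1)}_1,\dots,\pi^{(N)}_N\big),
\]
where $\pi^{(1)},\dots,\pi^{(N)}$ are the outputs of independent runs of
$\sigma_1,\dots,\sigma_N$. A profile is \emph{symmetric} if
$\sigma_{gi}=\sigma_i$ for all $i$ and all $g\in\Aut(D)$. The \emph{LFC
problem} is to maximize $U(\sigma):=U(\sigma,\dots,\sigma)$. The problem for a
set of Dec-POMDPs averages this objective over the set, so it is enough to
prove optimality for each $D$.

\paragraph{Other-play and the symmetrizer}
The \emph{OP objective} is
\[
J_\OP(\pi)=\E\,J\big((g_1^*\pi)_1,\dots,(g_N^*\pi)_N\big),
\]
where $g_1,\dots,g_N$ are independent and uniform in $\Aut(D)$. It is a
polynomial on a compact set, so $v:=\max_\pi J_\OP(\pi)$ exists. An \emph{OP
algorithm} is one that almost surely learns a maximizer of $J_\OP^E$ on each
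$E\in\cD$.

Suppose that agent $i$ draws a random local policy $\pi_i$ before the episode.
The \emph{corresponding policy} $\bar\pi_i(a\mid\tau)$ is the conditional
probability that the agent plays $a$, given that it has experienced $\tau$.
Here the other agents draw their local policies independently, from any
distributions under which $\tau$ has positive probability. If there are no
such distributions, $\bar\pi_i(\cdot\mid\tau)$ is uniform.
Lemma~\ref{lem:kuhn} will show that this is well defined. The
\emph{symmetrizer} $\Psi$ maps a policy $\pi$ to the policy whose $i$th
component corresponds to $(g^*\pi)_i$, with $g$ uniform in $\Aut(D)$. Policies
are \emph{equivalent}, written $\pi\equiv\pi'$, if $\Psi(\pi)=\Psi(\pi')$.

\section{Sequence form and analysis of OP}

\subsection{Realization plans}
\label{sec:plans}

For a history $h=(s_0,a_0,s_1,o_1,a_1,\dots,s_T,o_T,a_T)$, let $R(h)$ be its
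total reward, let $h_i$ be the sequence of agent $i$'s actions and
observations in it, and put
\[
c(h)=b_0(s_0)\prod_{t=1}^T P(s_t\mid s_{t-1},a_{t-1})\,O(o_t\mid s_t,a_{t-1}).
\]
Let $Q_i=\{h_i: c(h)>0\}$ be the set of trajectories that agent $i$ can
experience.

\begin{defn}[Realization plan]
The \emph{plan} of a policy $\pi$ is the vector
$x^\pi\in\prod_i\mathbb R^{Q_i}$ with entries
\[
x_i^\pi(q)=\prod_{t=0}^T\pi_i(a_t\mid\tau_t),
\qquad q=(a_0,o_1,a_1,\dots,o_T,a_T)\in Q_i,
\]
where $\tau_t$ is the part of $q$ that precedes $a_t$. We write $X$ for the
set of plans.
\end{defn}

The block $x_i^\pi$ depends only on $\pi_i$, so $X$ is a product
$X_1\times\dots\times X_N$. A history with $c(h)>0$ has probability
$c(h)\prod_i x_i^\pi(h_i)$. Hence $J(\pi)=F(x^\pi)$ for the polynomial
\[
F(x)=\sum_{h:\,c(h)>0}c(h)\,R(h)\prod_{i=1}^N x_i(h_i),
\]
which is linear in each block. In particular, independent random policies
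$\pi^{(1)},\dots,\pi^{(N)}$ satisfy
\begin{equation}\label{eq:xp}
\E\,J\big(\pi^{(1)}_1,\dots,\pi^{(N)}_N\big)
=F\big(\E\,x_1^{\pi^{(1)}},\dots,\E\,x_N^{\pi^{(N)}}\big).
\end{equation}

An isomorphism $f\in\Iso(D,E)$ is a bijection on histories that preserves $c$
and $R$ and satisfies $(fh)_{fi}=fh_i$. It therefore maps $Q_i^D$ onto
$Q_{fi}^E$, and it acts linearly on vectors by renaming coordinates:
$(fx)_{fi}(fq)=x_i(q)$. Call $x$ \emph{invariant} if $gx=x$ for all
$g\in\Aut(D)$, and define
\[
Mx=\frac1{|\Aut(D)|}\sum_{g\in\Aut(D)}gx .
\]
Then $Mx$ is invariant, and $M$ fixes every invariant vector. Moreover,
\begin{equation}\label{eq:iso}
x^{f^*\pi}=fx^\pi,\qquad F^E(fx)=F^D(x),\qquad M^Ef=fM^D .
\end{equation}
The first identity is the definition of $f^*\pi$, and the second is the
substitution $h\mapsto fh$ in the sum defining $F$. The third holds because
$g\mapsto fgf^{-1}$ is a bijection from $\Aut(D)$ to $\Aut(E)$.

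\subsection{Plans corresponding to random policies}
\label{sec:mixing}

The next lemma is the reason for using plans.

\begin{lem}\label{lem:kuhn}
For a random policy $\pi$, the corresponding policy
$\bar\pi=(\bar\pi_1,\dots,\bar\pi_N)$ is well defined, and
$x^{\bar\pi}=\E\,x^\pi$. In particular, $X$ is convex, and every fixed policy
$\pi$ satisfies $x^{\Psi(\pi)}=Mx^\pi$.
\end{lem}

\begin{proof}
Fix an agent $i$ and a sequence $q=(a_0,o_1,\dots,o_T,a_T)$ of its actions and
observations, with prefixes $\tau_t$. Put
$w_t=\E\prod_{k<t}\pi_i(a_k\mid\tau_k)$, so that
$1=w_0\ge w_1\ge\dots\ge w_{T+1}\ge0$. Let the other agents draw their
policies independently. Summing over the partial histories in which agent $i$
experiences $\tau_t$ gives
\[
\Prob(\tau_t)=\kappa_t w_t,\qquad \Prob(\tau_t,a_t)=\kappa_t w_{t+1},
\]
where $\kappa_t$ collects the factors due to the environment and the other
agents. Whenever the conditional probability exists, it thus equals
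$w_{t+1}/w_t$, regardless of the other agents. So $\bar\pi_i$ is well defined.

Now let $q\in Q_i$. If the other agents act uniformly at random, every
$\kappa_t$ is positive. Hence $w_{t+1}=w_t\,\bar\pi_i(a_t\mid\tau_t)$ when
$w_t>0$, and both sides vanish when $w_t=0$. Applying this for $t=0,\dots,T$
gives $x_i^{\bar\pi}(q)=w_{T+1}=\E\,x_i^\pi(q)$.

Convexity is the case of a random policy with two values. The formula for
$\Psi$ is the case of $g^*\pi$ with $g$ uniform.
\end{proof}

\subsection{Characterization of OP and of the LFC game}
\label{sec:char}

For a learning algorithm $\sigma$, let $y^\sigma=\E\,x^{f^*\pi}$ be the mean
plan of the output of a run. The payoff depends on an algorithm only through
this vector.

\begin{prop}\label{prop:char}
Each $y^\sigma$ is an invariant element of $X$, and
\begin{equation}\label{eq:char}
J_\OP(\pi)=F(Mx^\pi),\qquad
U(\sigma_1,\dots,\sigma_N)=F\big(y_1^{\sigma_1},\dots,y_N^{\sigma_N}\big).
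\end{equation}
In particular, $F(Mx)\le v$ for all $x\in X$, and some algorithm has
$U(\sigma)=v$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:kuhn} gives $y^\sigma\in X$. For $g\in\Aut(D)$, replacing $f$
by $gf$ does not change the distribution of a run, so $gy^\sigma=y^\sigma$.
Both formulas in \eqref{eq:char} are instances of \eqref{eq:xp}, and the first
gives $F(Mx)\le v$ on $X$.

Finally, fix an OP-optimal policy $\pi$ for $D$, and let $\sigma$ return a
pushforward of $\pi$ on each $E\in\cD$. Every run outputs $g^*\pi$ for some
$g\in\Aut(D)$. So $y^\sigma=My^\sigma=Mx^\pi$ and $U(\sigma)=v$.
\end{proof}

\subsection{Why OP alone is not optimal}

Since $y^\sigma=My^\sigma=\E\,Mx^{f^*\pi}$, the mean plan of an OP algorithm
is an average of maximizers of $F$ among invariant plans. Such an average need
not be a maximizer. \citet{treutlein2021} exhibit the failure in the following
game.

\begin{example}[Two-stage lever game]\label{ex:lever}
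There are two agents, one state, and two rounds. In each round both agents
pull lever $1$ or $2$, earning $1$ if they match and $-1$ otherwise. Between
the rounds, each observes the other's choice. Let $\pi^R$ and $\pi^S$ play
uniformly except after a match, when $\pi^R$ repeats the lever and $\pi^S$
switches to the other one.
\end{example}

\begin{thm}[Informal; \citealp{treutlein2021}]
Both $\pi^R$ and $\pi^S$ are OP-optimal, but an algorithm that sometimes
learns one and sometimes the other is not optimal in the LFC problem.
\end{thm}

Appendix~\ref{app:lever} gives the formal statement and computes the exact
loss. The next section does not depend on it.

\section{OP with tie-breaking}
\label{sec:tie}

The purpose of tie-breaking is to make $Mx^{f^*\pi}$ the same in every run, so
that nothing is lost by averaging. We use the definition of
\citet[Appendix~F.1]{treutlein2021}.

\begin{defn}[OP with tie-breaking]\label{def:tie}
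An \emph{isomorphism-invariant tie-breaking function} assigns a number
$\chi(E,\pi)\in[0,1]$ to each $E\in\cD$ and each policy $\pi$ for $E$, such
that
\begin{enumerate}
\item[(i)] $\chi(E,\cdot)$ attains a maximum on the OP-optimal policies of $E$;
\item[(ii)] $\chi(E,\pi)=\chi(E,\pi')$ implies $\pi\equiv\pi'$;
\item[(iii)] $\chi(E,\pi)=\chi(E',\pi')$ whenever $k\in\Iso(E,E')$ and
$k^*\pi\equiv\pi'$.
\end{enumerate}
We call the maximizers in (i) the \emph{selected} policies of $E$. An
algorithm $\sigma^\chi$ is \emph{OP with tie-breaking} if, on each $E\in\cD$,
it almost surely learns a selected policy.
\end{defn}

\begin{thm}[\citealp{treutlein2021}]\label{thm:main}
For any Dec-POMDP $D$, every symmetric profile in the LFC game has payoff at
most $v$, and every OP with tie-breaking algorithm $\sigma^\chi$ has
$U(\sigma^\chi)=v$. In particular, $(\sigma^\chi,\dots,\sigma^\chi)$ is an
optimal symmetric profile, and
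\[
U(\sigma^\chi)=\max_\sigma U(\sigma)=\max_\pi J_\OP(\pi).
\]
\end{thm}

\begin{proof}
First, let $(\sigma_1,\dots,\sigma_N)$ be symmetric, and put
$x=(y_1^{\sigma_1},\dots,y_N^{\sigma_N})$. Then $x\in X$, because $X$ is a
product. For $g\in\Aut(D)$ and $q\in Q_i$, the equality
$\sigma_{gi}=\sigma_i$ and the invariance of $y^{\sigma_i}$ give
\begin{equation}\label{eq:inv}
x_{gi}(gq)=y^{\sigma_i}_{gi}(gq)=y^{\sigma_i}_i(q)=x_i(q).
\end{equation}
So $x$ is invariant, and $U(\sigma_1,\dots,\sigma_N)=F(x)=F(Mx)\le v$ by
Proposition~\ref{prop:char}.

Second, consider two runs $(E,f,\pi)$ and $(E',f',\pi')$ in which $\pi$ and
$\pi'$ are selected. Put $k=(f')^{-1}f\in\Iso(E,E')$. Pushforward by any
isomorphism is a bijection on policies that preserves $J_\OP$, by
\eqref{eq:iso} and \eqref{eq:char}, and $k^*$ also preserves $\chi$, by (iii).
Hence $k^*\pi$ is selected in $E'$, and (ii) gives $k^*\pi\equiv\pi'$. By
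Lemma~\ref{lem:kuhn}, $M^{E'}kx^\pi=M^{E'}x^{\pi'}$. Applying $f'$ and using
\eqref{eq:iso}, we get
\[
Mx^{f^*\pi}=Mx^{(f')^*\pi'}.
\]
Thus $Mx^{f^*\pi}$ equals one fixed vector $x^\star$ in almost every run of
$\sigma^\chi$, and $F(x^\star)=J_\OP(f^*\pi)=v$. Therefore
$y^{\sigma^\chi}=My^{\sigma^\chi}=\E\,Mx^{f^*\pi}=x^\star$ and
$U(\sigma^\chi)=v$.

The last statement follows because every profile $(\sigma,\dots,\sigma)$ is
symmetric.
\end{proof}

By Proposition~\ref{prop:char}, the value $v$ is attained even if no
tie-breaking function is given, so $\max_\sigma U(\sigma)=v$ holds for every
$D$. It remains to prove the equilibrium claim.

\begin{cor}[\citealp{treutlein2021}]\label{cor:nash}
Every optimal symmetric profile, and in particular
$(\sigma^\chi,\dots,\sigma^\chi)$, is a Nash equilibrium of the LFC game.
\end{cor}

\begin{proof}
Let $x\in X$ be the invariant vector of the profile, as in \eqref{eq:inv}, so
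that $F(x)=v$. A deviation by principal $i$ replaces $x$ by some $x+d\in X$,
where $d$ vanishes outside block $i$. Let the linear functional $L$ be the
derivative of $F$ at $x$.

For $g\in\Aut(D)$ we have
$F(x+\varepsilon gd)=F(g(x+\varepsilon d))=F(x+\varepsilon d)$. Hence
$L(gd)=L(d)$, and averaging over $g$ gives $L(Md)=L(d)$. For
$\varepsilon\in[0,1]$, convexity gives $x+\varepsilon d\in X$, so
\[
F(x+\varepsilon Md)=F\big(M(x+\varepsilon d)\big)\le v=F(x).
\]
Hence $L(Md)\le0$. Since $F$ is linear in block $i$, the gain from the
deviation is
\[
F(x+d)-F(x)=L(d)=L(Md)\le0.\qedhere
\]
\end{proof}

This proof allows the new block to be any element of $X_i$. A single principal
therefore cannot gain even if it is told the true labels of $D$.

\section{Conclusion and future work}

In sequence form, the OP objective and the LFC problem maximize the same
polynomial over the same convex set of invariant plans. Tie-breaking makes all
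runs agree on one maximizer, and invariance of the derivative makes that
maximizer an equilibrium.

As in the original theorem, the tie-breaking function here is a given one that
satisfies Definition~\ref{def:tie}. We have not revisited the separate
construction of such functions from random hashes
\citep[Appendix~F.3]{treutlein2021}. A natural next step is to use
\eqref{eq:char} to bound the loss when learned policies are only approximately
optimal and ties are broken from samples.

\appendix

\section{Other-play in the two-stage lever game}
\label{app:lever}

We prove the other principal result of \citet[Appendix~E]{treutlein2021}, with
an exact value in place of their strict inequality. Let $D$ be the game of
Example~\ref{ex:lever}. A policy for $E\in\cD$ has \emph{type $R$} if it is
equivalent to $k^*\pi^R$ for some $k\in\Iso(D,E)$. Type $S$ is defined in the
same way from $\pi^S$.

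\begin{thm}
The OP-optimal policies of $D$ form exactly two equivalence classes, those of
$\pi^R$ and $\pi^S$, and $v=\frac12$. Suppose that a run of $\sigma$ learns
type $R$ with probability $\alpha\in(0,1)$ and type $S$ otherwise. Then
$\sigma$ is an OP algorithm, but
$U(\sigma)=\frac12(2\alpha-1)^2<\max_{\sigma'}U(\sigma')$.
\end{thm}

\begin{proof}
To preserve rewards and observations, an automorphism must apply the same
permutation to both action sets and both observation sets. Hence $\Aut(D)$ is
generated by swapping the levers and swapping the agents.

Let $\pi^{p,r}$ be the policy in which each agent starts uniformly and then
repeats its own action with probability $p$ after a match and $r$ after a
mismatch. Its plan $x^{p,r}$ is invariant and affine in $(p,r)$. Conversely,
suppose that $x^\pi$ is invariant. Each $Q_i$ contains all eight triples
$(a_0,o_1,a_1)$. Summing $x_i^\pi$ over $a_1$ and swapping the levers shows
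that the first action is uniform. So
$\pi_i(a_1\mid a_0,o_1)=2x_i^\pi(a_0,o_1,a_1)$, and invariance under the two
swaps forces $\pi=\pi^{p,r}$ for some $p$ and $r$. By Lemma~\ref{lem:kuhn},
every $\Psi(\pi)$ has this form, and $\Psi$ fixes each $\pi^{p,r}$.

Under $\pi^{p,r}$, the first round has mean reward $0$. The second has mean
reward $(2p-1)^2$ after a match and $-(2r-1)^2$ after a mismatch. Thus
\[
F(x^{p,r})=\tfrac12(2p-1)^2-\tfrac12(2r-1)^2 .
\]
The maximum is $\frac12$, attained only by $\pi^{1,1/2}=\pi^R$ and
$\pi^{0,1/2}=\pi^S$. Since $J_\OP(\pi)=F(x^{\Psi(\pi)})$, this proves the
first claim.

If a run $(E,f,\pi)$ learns $\pi\equiv k^*\pi^R$, then Lemma~\ref{lem:kuhn}
and \eqref{eq:iso} give $Mx^{f^*\pi}=fk\,Mx^{\pi^R}=x^{1,1/2}$, because
$fk\in\Aut(D)$. Type $S$ gives $x^{0,1/2}$ in the same way. In both cases
$J_\OP^E(\pi)=J_\OP(f^*\pi)=v$, so $\sigma$ is an OP algorithm. Finally,
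\[
y^\sigma=My^\sigma=\alpha x^{1,1/2}+(1-\alpha)x^{0,1/2}=x^{\alpha,1/2},
\]
so $U(\sigma)=\frac12(2\alpha-1)^2<v$. Some algorithm attains $v$ by
Proposition~\ref{prop:char}.
\end{proof}

\end{document}
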